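# Offloading Output Structure: The Sample Complexity of Composed Fine-Tuning with an Unknown Valid Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many prediction tasks only some outputs are valid, and the rule for validity is unknown. Composed fine-tuning (Xie et al., 2021) aims to learn this rule from unlabeled outputs, so that labeled pairs pay only for a simple base predictor. We determine how far this is possible when the denoiser returns the nearest valid output and the valid set lies in a known class. For every class of finite VC dimension, enough *unpaired inputs and outputs* make the labeled cost depend only on the description length of the base predictor. For realizable problems, in the worst case over base classes and notions of nearness, we find the minimax error for every class of valid sets and all three sample sizes, up to one logarithmic factor. Unlabeled outputs alone can be much weaker, as we show for valid sets defined by ReLU networks and by finite automata. Finally, an arbitrary finite class of denoisers is learnable from unpaired data, for all input distributions, if and only if its *chain length* is finite. The results are statistical: we do not give efficient algorithms.

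## 1 Introduction

A program must compile, and a molecule must obey the rules of chemistry. A model that predicts such objects has to learn both how the output depends on the input and which outputs are valid at all. Labeled pairs are costly, whereas valid outputs are easy to collect.

Xie et al. (2021) proposed to separate the two problems. Their *composed fine-tuning* pre-trains a denoiser on unlabeled outputs, freezes it, and fits a base predictor through it. They proved that, for certain targets on the real line, composition greatly reduces the norm of the base predictor. Their analysis assumes that the projection onto the valid set is given, and it uses norm as a proxy for sample complexity. It leaves the motivating question open: when the valid set must itself be learned, how many labeled pairs are saved?

In this paper, we first show that unlabeled outputs need not be enough, even with a perfect base predictor (Section 3). They show what is valid, but not which invalid outputs the base predictor tends to propose.

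We then show that unlabeled inputs supply the missing information (Section 4). Suppose we have $n$ pairs, $m$ unlabeled outputs and $u$ unlabeled inputs. Suppose also that the target is one of $2^d$ base predictors, followed by projection onto an unknown set from a class $\mathcal V$. In the worst case over base classes and notions of nearness, the minimax error is of order

$$\min\Big\{1,\frac{d}{n+1}\Big\}+\rho(n+m,\;n+u+1),$$

up to a factor $\ln(e/\rho)$ in the second term (Theorem 2). Here $\rho$ is the *exclusion rate* of $\mathcal V$. For classes of finite VC dimension, it vanishes as both arguments grow.

The second term depends only on how many outputs and inputs were seen, and not on how many were paired. Thus, for learning output structure in this model, pairing is worth at most a logarithmic factor. The upper bound does not depend on the size of the output space, and it extends to imperfect base predictors (Theorem 1).

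We apply these results to 2-layer ReLU base predictors with a margin, and to regular languages. We then drop the assumption that the denoiser is a projection, and characterize the finite classes of denoisers that can be learned without pairs (Theorem 3).

## 2 Setup

The input space $\mathcal X$ and the output space $\mathcal Y$ are countable, which avoids questions of measurability. The valid set $V^\star$ belongs to a known class $\mathcal V$ of nonempty subsets of $\mathcal Y$. We write $D$ for the VC dimension of $\mathcal V$, and $c,C$ for positive universal constants.

**Base predictors and denoisers.** A base predictor $f:\mathcal X\to\mathcal W$ returns a *draft*. Each draft $w$ ranks the outputs by a well-ordering $\preceq_w$. The projection denoiser $\Pi_V(w)$ returns the first element of $V$ in this ranking. With fixed tie-breaking, this covers:

- Euclidean projection onto a locally finite set;
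- repair by minimum edit distance;
- returning the first candidate in a list that a verifier accepts.

**Data.** For a distribution $P$ on $\mathcal X\times\mathcal Y$, the learner receives $n$ pairs from $P$, $m$ outputs from its $\mathcal Y$-marginal, and $u$ inputs from its $\mathcal X$-marginal. All draws are independent. The error of a predictor is $\mathrm{err}(h)=P(h(x)\ne y)$.

**Minimax error.** Given a base class $\mathcal F$, call $P$ *realizable* if $y=\Pi_V(f(x))$ almost surely for some $f\in\mathcal F$ and $V\in\mathcal V$. For an integer $d\ge0$, define

$$R_d(n,m,u)=\sup_{|\mathcal F|\le 2^d}\ \inf_{\text{learners}}\ \sup_{P\text{ realizable}}\mathbb E\,\mathrm{err}(\hat h).$$

The outer supremum also ranges over input spaces and rankings. Learners may be randomized and improper, and they know $\mathcal F$, $\mathcal V$ and the rankings. Lower bounds therefore cover every choice of synthetic corruption, fine-tuning method and backtranslation scheme.

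## 3 Unlabeled outputs can miss the output structure

Let $\mathcal Y\subset\mathbb R^2$ be a wheel, with a hub at the origin and rim points $z_1,\dots,z_K$ on the unit circle. One uniformly random rim point is invalid. The base predictor is the identity. Input $i$ lies just beyond $z_i/2$, so its nearest output is $z_i$ and its second nearest is the hub. Half of the input mass lies on the invalid spoke, and the rest is uniform on the other spokes.

Suppose we see $m$ unlabeled outputs and then a test input whose rim point has not appeared. When $K\gg m$, that point is about equally likely to be valid or invalid. As $K\to\infty$, the best possible error tends to $1/2$.

The same obstruction forces a labeled cost proportional to the number of weights in a neural validity checker.

**Proposition 1.** *Let $k\ge2$ be even and $H\ge1$. For all $n,m,u$ there is a finite $\mathcal Y\subset\mathbb R^k$ with the following property. Let $\mathcal V$ consist of the nonempty sets $\{y\in\mathcal Y:g(y)\le0\}$, where $g$ is a 2-layer ReLU network of width $H$. With Euclidean projection and the identity as the only base predictor, every learner has expected error at least $c\min\{1,Hk/(n+u+1)\}$ on some realizable distribution.*

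The proof is in Appendix C. This obstruction is the denoising counterpart of the claw-number bound of Mansouri and Ben-David (2025).

## 4 Composed fine-tuning with unpaired data

Let $\mathcal C$ be the collection of sets in $\mathcal V$ that contain all $m$ unlabeled outputs.

**Choosing a denoiser without labels.** Fix $f$ and a test input $x$. Let $x_1,\dots,x_{u+1}$ be the unlabeled inputs together with $x$. Choose

$$\hat V\in\operatorname*{arg\,min}_{V\in\mathcal C}\ \max_{V'\in\mathcal C}\ \#\{i\le u+1:\Pi_V(f(x_i))\notin V'\},\tag{1}$$

breaking ties without regard to the order of the inputs. Set $h_f(x)=\Pi_{\hat V}(f(x))$. In words, we pick the denoiser whose predictions are hardest to reject for any validity rule that accepts the observed outputs.

**Choosing the base predictor.** Among the predictors $h_f$ with $f\in\mathcal F$, return one, $\hat h$, with the fewest mistakes on the $n$ pairs.

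**Relation to freezing.** When $u=0$, the denoised output depends only on the draft and the unlabeled outputs. The method is then composed fine-tuning with a frozen denoiser. When $u>0$, the denoiser adapts to the drafts of $f$, but it still never sees a pair.

## 5 Unpaired data can pay for the output structure

### 5.1 Motivating example

Return to the wheel with $K\gg u^2$ and $u$ large. About $u/2$ inputs lie on the invalid spoke, and the others lie on distinct spokes. Every wrong choice of $V$ predicts the invalid point about $u/2$ times, and $V^\star$ rejects all of these predictions. In contrast, no rival rejects more than one prediction made with $V^\star$. So (1) finds $V^\star$ without any labels.

In general, arbitrarily many invalid candidates may precede the correct output, and removing one exposes the next. Our analysis never controls these candidates. It controls only how many *correct* outputs a set in $\mathcal C$ can reject.

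### 5.2 Analysis for projection denoisers

**Measure of complexity.** Let $Q$ be a distribution supported within some member of $\mathcal V$. Draw $\tilde y_1,\dots,\tilde y_M,y_1,\dots,y_N$ independently from $Q$, and let

$$Z=\max_{V\in\mathcal V:\ \tilde y_1,\dots,\tilde y_M\in V}\#\{i\le N:y_i\notin V\}.$$

The *exclusion rate* of $\mathcal V$ is $\rho(M,N)=\sup_Q\mathbb E Z/N$. Lemma 1 shows that

$$\rho(M,N)\le C\,\frac Ds\ln\frac{es}{D}\qquad\text{when } s=\min\{M,N\}\ge D\ge1.\tag{2}$$

**Theorem 1.** *Let $\mathcal F$ be finite, let $n,m\ge1$, and suppose that $y\in V^\star$ almost surely for some $V^\star\in\mathcal V$. For every $f$,*

$$\mathbb E\,\mathrm{err}(h_f)\le2\,\mathrm{err}(\Pi_{V^\star}\circ f)+2\rho(m,u+1).\tag{3}$$

*Moreover,*

$$\mathbb E\,\mathrm{err}(\hat h)\le4\min_{f\in\mathcal F}\mathrm{err}(\Pi_{V^\star}\circ f)+\frac{2\ln|\mathcal F|}{n}+4\rho(m,u+1).$$

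In the realizable case, error $\varepsilon$ thus takes $O(\ln|\mathcal F|/\varepsilon)$ pairs and $O(D\ln(e/\varepsilon)/\varepsilon)$ unpaired examples of each kind. The next theorem shows that the exclusion rate is the right quantity for every class and all sample sizes.

**Theorem 2.** *Let $\mathcal V$ be any class that has a member with at least two elements. Put $M=n+m\ge1$, $N=n+u+1$ and $\rho=\rho(M,N)$. Then*

$$c\left(\min\Big\{1,\frac d{n+1}\Big\}+\frac{\rho}{\ln(e/\rho)}\right)\le R_d(n,m,u)\le C\left(\min\Big\{1,\frac d{n+1}\Big\}+\rho\right),$$

*where $\rho/\ln(e/\rho)$ is read as $0$ when $\rho=0$.*

Both theorems are proved in Appendix A.

**Broad corpora and distribution shift.** Theorem 1 remains true if any fixed collection of valid outputs is mixed into the unlabeled outputs, since this shrinks $\mathcal C$ and keeps $V^\star$ in it. The learner need not know which outputs came from the task. Also, (3) uses no pairs, so it can be applied to unpaired data from a new domain. If $\Pi_{V^\star}\circ f$ is accurate there, the denoiser needs no new labels.

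### 5.3 Two-layer ReLU networks and automata

Our first application turns the norm of the base predictor into a labeled sample bound with a *learned* denoiser.

**Corollary 1.** *Let $\mathcal X$ lie in the unit ball of $\mathbb R^p$, let $\mathcal Y\subset\mathbb R^k$ be locally finite, and use Euclidean projection. Let $f^\star(x)=\sum_l\mathbf a_l[\langle\mathbf b_l,x\rangle]_+$ have any width, with $\frac12\sum_l(\|\mathbf a_l\|^2+\|\mathbf b_l\|^2)\le B$. Suppose that, almost surely, $\Pi_{V^\star}(w)=y$ whenever $\|w-f^\star(x)\|\le\gamma$, where $0<\gamma\le B$. For $n,m\ge1$, a learner that knows $B$, $\gamma$ and $\mathcal V$ achieves*

$$\mathbb E\,\mathrm{err}(\hat h)\le C\,\frac{(p+k)(B/\gamma)^2\ln(eB/\gamma)}{n}+4\rho(m,u+1).$$

Our second application has no logarithmic gap.

**Corollary 2.** *Let $\mathcal V$ be the nonempty binary languages accepted by deterministic automata with at most $q$ states. Put $M=n+m$ and $N=n+u+1$. If $q$ exceeds a universal constant and $\max\{q,N^2\}\le M\le2^q$, then*

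$$R_d(n,m,u)=\Theta\left(\min\Big\{1,\ \frac d{n+1}+\frac{q\ln q}{N\ln M}\Big\}\right).$$

Appendix C proves both corollaries. Within this range and with $u=0$, *squaring* the number of outputs improves the validity term by only a constant factor. In contrast, $O(q\ln q/\varepsilon)$ unpaired examples of each kind reduce $\rho$ to $\varepsilon$, by Lemma 1(c).

### 5.4 Beyond projections

Practical denoisers need not be projections. Let $\mathcal D$ be any finite class of maps $\mathcal W\to\mathcal Y$, such as an architecture with finite-precision weights.

**Chains measure ambiguity.** A *chain of length $\ell$* for $\Pi,\Pi'\in\mathcal D$ consists of drafts $w_1,\dots,w_\ell$ and outputs $y_0,\dots,y_\ell$, with repetitions allowed, such that

$$\Pi(w_i)=y_{i-1}\ne y_i=\Pi'(w_i)\qquad(1\le i\le\ell).$$

Along a long chain, the two denoisers disagree on every draft but produce almost the same outputs overall. The *chain length* $L$ of $\mathcal D$ is the supremum of these lengths over all pairs.

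**Theorem 3.** *Let $\mathcal D$ be a finite class with chain length $L\ge1$, and let $m\ge1$.*

*(a) If $L<\infty$, then for every finite $\mathcal F$ and $n,u\ge1$, there is a learner such that, for every distribution $P$,*

$$\mathbb E\,\mathrm{err}(\hat h)\le(4L+2)\min_{\Pi\in\mathcal D,f\in\mathcal F}\mathrm{err}(\Pi\circ f)+\frac{2\ln|\mathcal F|}n+4L\sqrt{\frac{\ln(2|\mathcal D|^2)}{\min\{m,u\}}}.$$

*When $|\mathcal F|=1$, it uses no pairs.*

*(b) Suppose that $m\le L^2/128$, $n=0$, and the base predictor is the identity. For any $u$, every learner has expected error at least $1/4$ on some distribution realized by a member of $\mathcal D$.*

The proof is in Appendix B. Thus $\mathcal D$ is learnable from unpaired data, for all input distributions, exactly when $L<\infty$.

**Denoisers with a prior.** Suppose $\Pi_r(w)$ minimizes $\mathrm{cost}(w,y)+r(y)$ with a fixed tie-breaking order. Here the cost is fixed and real-valued, and $r:\mathcal Y\to\{0,\dots,T\}\cup\{\infty\}$ might be the code length under a language model. Assume the minima are finite and attained.

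If $y=\Pi_r(w)\ne y'=\Pi_{r'}(w)$, then $(r-r')(y)<(r-r')(y')$. When all four values are finite, this follows by adding the two optimality inequalities, one of which is strict. Otherwise it is immediate. Since $r-r'$ takes at most $2T+3$ values, $L\le2T+2$. So Theorem 3(a) covers every finite family of such priors.

## 6 Related work and discussion

**Composed fine-tuning.** The model and the question come from Xie et al. (2021). Multiclass learning theory (Daniely and Shalev-Shwartz, 2014; Pabbaraju, 2026) applies to the composed class, but it charges its whole complexity to labeled pairs.

**Positive and unlabeled examples.** When every draft offers one candidate followed by a common fallback, our problem is essentially binary learning from positive and unlabeled data (Denis, 1998). For that problem, Liu et al. (2002) proved a VC upper bound. Mansouri and Ben-David (2025) proved lower bounds for positive examples using the VC dimension, and for unlabeled examples using the claw number. These are the closest results we know.

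Theorem 1 handles arbitrary rankings and an unknown, imperfect base predictor. Theorem 2 allows labeled pairs and gives the trade-off at finite sample sizes for each class. For comparison, the claw number of every finite class is zero, including the class in Corollary 2.

**Unpaired data.** Balcan and Blum (2010) developed the view that unlabeled data shrink a hypothesis class. Goldwasser et al. (2023) analyze unsupervised translation with a given prior on outputs. Slawski and Sen (2022) estimate monotone maps from unlinked samples. Persiianov et al. (2024) split the likelihood of an energy model into one paired term and two marginal terms, which is a division of labor similar to ours. Hanneke et al. (2018) learn to generate valid outputs using a validity oracle, which we do not assume.

**Techniques.** Rule (1) and the learner in Theorem 3 follow the pattern of minimum-distance estimation (Yatracos, 1985). Lemma 1(c) is the double-sample argument of Vapnik and Chervonenkis (1971), and Lemma 3 adapts Ehrenfeucht et al. (1989). The test functions in Appendix B play the role of Kantorovich potentials. Corollary 1 uses Maurey's sampling argument, as in Barron (1993).

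**Limitations.** Our learners search over whole classes. The lower bounds in Theorem 2 and Corollary 2 use worst-case rankings, and a particular geometry may be easier. We do not close the logarithmic gap in Theorem 2. Infinite base classes are covered only through finite approximations, and Theorem 3 is restricted to finite classes.

## 7 Conclusion

For projection denoisers over a class of finite VC dimension, the cost of learning output validity can be moved entirely to unlabeled data. In general, this takes unlabeled inputs as well as outputs. The exclusion rate determines the worst-case trade-off up to a logarithm. These results suggest letting a pre-trained denoiser adapt to the base predictor's drafts on unlabeled inputs. Doing so efficiently remains open.

## A Proofs of Theorems 1 and 2

### A.1 Properties of the exclusion rate

Let $G(K)$ be the largest number of subsets that $\mathcal V$ cuts out of at most $K$ points.

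**Lemma 1.** *Let $M'\ge M\ge1$ and $N\ge N'\ge1$.*

*(a) $\rho(M',N)\le\rho(M,N)\le\rho(M,N')\le(N/N')\,\rho(M,N)$.*

*(b) $\rho(M',N)\ge\frac{M}{4M'}\rho(M,N)$.*

*(c) $\displaystyle\rho(M,N)\le\frac{1+\ln G(M+N)}{N\ln(1+M/N)}$.*

*Proof.* Write $\kappa_Q(M,N)=\mathbb EZ$.

(a) The quantity $\kappa_Q$ is nonincreasing in $M$ and nondecreasing in $N$. Restricting to a random $N'$ of the $N$ draws gives $\kappa_Q(M,N')\ge(N'/N)\kappa_Q(M,N)$.

(b) Draw $z\sim Q$ and put $Q_z=\lambda Q+(1-\lambda)\delta_z$, with $\lambda=M/(2M')$. By Markov's inequality, with probability at least $1/2$, at most $M-1$ of $M'$ draws from $Q_z$ use the component $Q$. Together with $z$, these are at most $M$ independent draws from $Q$.

Independently, the number $N'$ of the other $N$ draws that use $Q$ has mean $\lambda N$. The subsampling inequality in (a) gives $\mathbb E_z\kappa_{Q_z}(M',N)\ge\frac\lambda2\kappa_Q(M,N)$.

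(c) Fix the $M+N$ draws and permute them at random. Consider a subset, cut out by $\mathcal V$, that omits at least $a$ draws. All of the omitted draws land in the last $N$ positions with probability at most $\theta^a$, where $\theta=N/(M+N)$. With $G=G(M+N)$, this gives $\Pr(Z\ge a)\le G\theta^a$. Hence

$$\mathbb EZ\le\int_0^\infty\min\{1,G\theta^x\}\,dx=\frac{1+\ln G}{\ln(1/\theta)}.\qquad\square$$

Bound (2) follows from $\rho(M,N)\le\rho(s,s)$ and Sauer's inequality $G(2s)\le(2es/D)^D$.

### A.2 Lower bounds on $R_d$

Throughout, $M=n+m$, $N=n+u+1$ and $[K]=\{1,\dots,K\}$. The main lemma needs only a *count* of the ways to remove $a$ outputs from a pool.

**Lemma 2.** *Let $z_0,\dots,z_K\in\mathcal Y$, with repetitions allowed, and let $1\le a\le N$. Let $\mathcal A$ be a family of $a$-subsets of $[K]$. Suppose that each $A\in\mathcal A$ has a set $V_A\in\mathcal V$ with $\{0\le i\le K:z_i\notin V_A\}=A$. If $0<\beta\le1$ and*

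$$|\mathcal A|\ge\beta^a\binom Ka,\qquad\beta K\ge1024a,\qquad K\ge n+m+u,$$

*then $R_0(n,m,u)\ge c\min\{a/N,\beta\}/\log_2(2/\beta)$. The bound holds for any base predictor that, on input $i\in\{0,\dots,K\}$, ranks $z_i$ first and, if $z_i\ne z_0$, ranks $z_0$ second.*

*Proof.* Under $V_A$, input $i$ has label $z_0$ if $i\in A$, and label $z_i$ otherwise.

*Choosing a scale.* Call a tuple in $[K]^s$ *admissible* if some member of $\mathcal A$ contains all its entries. Let $\alpha_s$ be the fraction of such tuples, with $\alpha_0=1$. Extending the entries of a random $a$-tuple to a random $a$-set shows that $\alpha_a\ge\beta^a$.

Put $\eta=\beta/2$, and let $t\in\{0,\dots,a\}$ maximize $\alpha_t/\eta^t$. Then $\eta^{-t}\ge\alpha_t/\eta^t\ge2^a$. Therefore

$$t\ge\frac a{\log_2(2/\beta)}>0,\qquad\frac{\alpha_{t-j}}{\alpha_t}\le\eta^{-j}\quad(0\le j\le t).\tag{4}$$

*The hard distribution.* Draw a uniform admissible $t$-tuple $\tau$, and let $A=A(\tau)\in\mathcal A$ contain its entries. The valid set is $V_A$. An input has one of three types:

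1. With probability $t/(16N)$, it is $\tau_s$ for a uniform *slot* $s\in[t]$.
2. With probability $t/(8a)$, it is uniform on $[K]\setminus A$.
3. Otherwise, it is $0$.

Reveal to the learner the types of all $n+m+u$ draws and the list $\xi$ of all inputs of type 2. Among the $n+u$ draws whose inputs are visible, also reveal the slots and inputs of those of type 1. This determines the actual data, because types 1 and 3 always have output $z_0$.

Let $J$ be the set of revealed slots, and let $\nu$ be the length of $\xi$. We have $\mathbb E|J|\le t/16$ and $\mathbb E\nu\le Kt/(8a)$. So with probability at least $1/2$,

$$|J|\le t/4,\qquad\nu\le Kt/(2a).$$

Condition on types and slots satisfying these bounds, and on the learner's randomness. All of these are independent of $\tau$. Given $\tau$, the density of $\xi$ relative to the uniform law on $[K]^\nu$ is at most

$$(1-a/K)^{-\nu}\le4^{a\nu/K}\le2^t.$$

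*The learner cannot find the hidden slots.* Let $W$ be the set of $i\in[K]$ at which the learner predicts something other than $z_i$. It is a function of $\xi$ and $\tau_J$. Put $\Lambda=\eta K/256\ge2a$ and $j=\lceil t/2\rceil$.

Fix $\xi$ and a set $I\subseteq[t]\setminus J$ of size $j$. We count admissible tuples for which $|W|\le\Lambda$ and $\tau_s\in W$ for all $s\in I$. There are at most $\alpha_{t-j}K^{t-j}$ choices for the entries outside $I$. These determine $W$ and leave at most $\Lambda^j$ choices inside $I$. By (4), the fraction of admissible tuples counted is at most

$$\frac{\alpha_{t-j}}{\alpha_t}\Big(\frac\Lambda K\Big)^j\le256^{-j}\le16^{-t}.$$

Sum over at most $2^t$ sets $I$, and apply the density bound. The total probability is at most $4^{-t}\le1/4$. So with conditional probability at least $3/4$, one of the following holds.

- We have $|W|>\Lambda$. Then $|W\setminus A|\ge\Lambda/2$, and inputs of type 2 contribute error at least $\frac t{8a}\cdot\frac\beta{1024}$.
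- Fewer than $t/2$ slots outside $J$ have $\tau_s\in W$. Then at least $t/4$ slots receive an invalid prediction, and inputs of type 1 contribute error at least $t/(64N)$.

The expected error is therefore at least $c(t/a)\min\{\beta,a/N\}$. Now apply (4). $\square$

**Lemma 3.** *Under the assumptions of Theorem 2:*

*(a) If $\rho(M,N)>0$, then $D\ge1$ and $R_0(n,m,u)\ge c\min\{1,D/M\}$.*

*(b) $R_d(n,m,u)\ge c\min\{1,d/(n+1)\}$.*

*Proof.* (a) Suppose that members containing $z_0$ cut out every subset of $\{z_1,\dots,z_s\}$. Choose that subset uniformly, and use the rankings of Lemma 2. Give each input $i\in[s]$ mass $1/(2\max\{s,M\})$, and put the remaining mass on $0$.

With probability at least $1/2$, input $i$ is absent from the $M$ draws whose outputs are visible. Its two possible labels are then equally likely given the data. So the expected error is at least $\frac18\min\{1,s/M\}$.

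If $\rho(M,N)>0$, two members share a point $z_0$ and differ at a point $z_1$. Thus $D\ge1$ and we may take $s=1$. A shattered set also allows any finite $s\le D-1$. The claim follows.

(b) Assume $d\ge1$, and fix a valid set containing $z\ne z'$. Use the inputs $0$ and $(i,\pm1)$ for $i\in[d]$. For $\sigma\in\{\pm1\}^d$, let $f_\sigma$ rank $z$ first at $0$ and at $(i,\sigma_i)$, and rank $z'$ first at $(i,-\sigma_i)$. Give each $(i,\pm1)$ mass $1/(4\max\{d,n\})$, and put the rest on $0$.

Neither marginal depends on $\sigma$. With probability at least $1/2$, no pair has index $i$. For uniform $\sigma$, the expected error is therefore at least $d/(8\max\{d,n\})$. $\square$

### A.3 Upper bound

**Lemma 4.** *Let $\mathcal H$ be a finite set of predictors chosen independently of the $n$ pairs. Conditionally on $\mathcal H$, an empirical error minimizer satisfies*

$$\mathbb E\,\mathrm{err}(\hat h)\le2\min_{h\in\mathcal H}\mathrm{err}(h)+\frac{2\ln|\mathcal H|}n.$$

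*Proof.* This is standard. Let $\lambda=1-1/e>1/2$, and let $\widehat{\mathrm{err}}$ be the empirical error. For each $h$, we have $\mathbb E\exp\big(n\lambda\,\mathrm{err}(h)-n\,\widehat{\mathrm{err}}(h)\big)\le1$. Jensen's inequality gives $\mathbb E\max_h[\lambda\,\mathrm{err}(h)-\widehat{\mathrm{err}}(h)]\le\ln|\mathcal H|/n$. Finally, $\mathbb E\,\widehat{\mathrm{err}}(\hat h)\le\min_h\mathrm{err}(h)$. $\square$

*Proof of Theorem 1.* Let $y_1,\dots,y_{u+1}$ be the hidden outputs of the inputs in (1). Define

$$Z=\max_{V\in\mathcal C}\#\{i:y_i\notin V\},\qquad E=\{i:\Pi_{V^\star}(f(x_i))\ne y_i\}.$$

Then $\mathbb EZ\le(u+1)\rho(m,u+1)$.

The set $V^\star$ belongs to $\mathcal C$, and its objective value in (1) is at most $Z+|E|$. Hence the same bound holds for $\hat V$. Write $\hat y_i=\Pi_{\hat V}(f(x_i))$. Taking $V'=V^\star$ in (1), and separately using $\hat V\in\mathcal C$, we get

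$$\#\{i:\hat y_i\notin V^\star\}\le Z+|E|,\qquad\#\{i:y_i\notin\hat V\}\le Z.$$

Consider an index $i$ outside these two sets and outside $E$. Since $y_i\in\hat V$, we have $\hat y_i\preceq_{f(x_i)}y_i$. Since $\hat y_i\in V^\star$ and $i\notin E$, we have $y_i\preceq_{f(x_i)}\hat y_i$. Therefore $\hat y_i=y_i$.

There are thus at most $2Z+2|E|$ mistakes among the $u+1$ inputs. Rule (1) is symmetric in these inputs, so exchangeability gives (3). The predictors $h_f$ use no pairs, so Lemma 4 gives the second bound. $\square$

### A.4 Minimax result

*Proof of Theorem 2, upper bound.* Use $\lceil n/3\rceil$ pairs as unlabeled outputs, $\lfloor n/3\rfloor$ as unlabeled inputs, and $\lfloor n/3\rfloor$ for selection. The two arguments of $\rho$ in Theorem 1 are then at least $M/3$ and $N/3$. By Lemma 1(a) and (b), that term is at most $C\rho(M,N)$.

If $d=0$, use (3) without selection. If $d\ge1$ and $n\le2$, or if $d\ge n+1$, the trivial bound $1$ suffices. Otherwise the selection term is at most $Cd/(n+1)$.

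*Lower bound.* Put $\psi(x)=x/\ln(e/x)$. This function is increasing on $(0,1]$, and scaling $x$ by a constant changes it by at most a constant factor. By Lemma 3(b) and $R_d\ge R_0$, it suffices to show $R_0\ge c\psi(\rho)$ when $\rho>0$.

**Case $N\ge M$.** If $D\ge M$, Lemma 3(a) gives $R_0\ge c$. Otherwise put $x=D/M$. By (2), $\rho\le Cx\ln(e/x)\le2C\sqrt x$. So $\ln(e/x)$ is at most a constant times $\ln(e/\rho)$, which gives $x\ge c\psi(\rho)$. Apply Lemma 3(a).

**Case $N<M$.** Put $M'=6000M$. By Lemma 1(b), some $Q$ satisfies

$$\rho':=\kappa_Q(M',N)/N\ge\rho/48000.$$

Let $\phi(a)$ be the probability that some member of $\mathcal V$ contains $M'$ independent draws from $Q$ and omits $a$ further draws.

Draw $z_0,\dots,z_K$ from $Q$, where $K=M'+a-1\ge n+m+u$. Each $a$-subset of $[K]$ is exactly the set of omitted indices of some member with probability $\phi(a)$. So some pool has a family $\mathcal A$ as in Lemma 2 with $|\mathcal A|\ge\phi(a)\binom Ka$. It remains to choose $a$ and $\beta$.

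Suppose first that $N\rho'\le2$. Counting the draws that can be omitted individually gives $\phi(1)\ge\rho'$. If $\rho'M'<1024$, Lemma 3(a) gives $R_0\ge c/M\ge c\rho'$. Otherwise Lemma 2, with $a=1$ and $\beta=\rho'$, gives $R_0\ge c\psi(\rho')$.

Suppose next that $N\rho'>2$, and let $Z$ be the variable defining $\kappa_Q(M',N)$. Some integer $a>N\rho'/2$ satisfies $\Pr(Z\ge a)\ge2^{-a}$, since otherwise $\mathbb EZ\le N\rho'/2+1<N\rho'$. Necessarily $a\le N$. A union bound gives

$$\phi(a)\ge2^{-a}\binom Na^{-1}\ge\Big(\frac a{2eN}\Big)^a.$$

Take $\beta=a/(2eN)\ge\rho'/(4e)$. Then $\beta K\ge6000a/(2e)>1024a$, and Lemma 2 gives $R_0\ge c\psi(\rho')$. $\square$

## B Proof of Theorem 3

### B.1 Lower bound

Take a chain for $\Pi,\Pi'$ of length $\ell$ with $\ell^2\ge128m$. For $0\le i\le\ell+1$, put $s_i=\min\{i,\ell+1-i\}$. Since $\sum_is_i\ge\ell^2/4$, the Cauchy–Schwarz inequality gives $S:=\sum_is_i^2\ge\ell^3/16$.

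Let the input be $w_I$, where $\Pr(I=i)=s_i^2/S$. The output is $y_{I-1}$ under $\Pi$ and $y_I$ under $\Pi'$. The squared Hellinger distance, normalized as $\sum(\sqrt p-\sqrt q)^2$, between the laws of $I-1$ and $I$ is

$$\frac1S\sum_{i=0}^{\ell}(s_{i+1}-s_i)^2\le\frac{32}{\ell^2}.$$

This quantity is subadditive over independent draws, and its square root bounds total variation. The unlabeled inputs have the same law under both targets. So the two laws of the data are within total variation $\sqrt{32m}/\ell\le1/2$.

The targets disagree on every input in the support. Their expected errors therefore sum to at least $1/2$, which proves (b).

### B.2 Upper bound

For each ordered pair $(\Pi_0,\Pi)$, let $g_{\Pi_0,\Pi}(y)\in\{0,\dots,L\}$ be the length of the longest chain for that pair ending at $y$. A chain can be extended by any draft that starts at its endpoint and on which the two denoisers differ. Hence, for every $w$,

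$$g_{\Pi_0,\Pi}(\Pi(w))-g_{\Pi_0,\Pi}(\Pi_0(w))\ge\mathbf 1[\Pi(w)\ne\Pi_0(w)].\tag{5}$$

Fix $f$, and define

$$\mu(\Pi_0,\Pi)=\mathbb E\,g_{\Pi_0,\Pi}(\Pi(f(x)))-\mathbb E\,g_{\Pi_0,\Pi}(y).$$

Estimate the first expectation from the unlabeled inputs and the second from the unlabeled outputs. Call the estimate $\hat\mu$, and put $\Delta=\max|\hat\mu-\mu|$ over all pairs. By Hoeffding's lemma, each difference is sub-Gaussian with variance proxy $L^2(1/m+1/u)/4$. Thus

$$\mathbb E\Delta\le L\sqrt{\ln(2|\mathcal D|^2)/\min\{m,u\}}.$$

Choose $\hat\Pi$ to minimize $\max_{\Pi_0}\hat\mu(\Pi_0,\Pi)$. Let $\Pi^\star\in\mathcal D$ be arbitrary, and put $\epsilon=\mathrm{err}(\Pi^\star\circ f)$. Then $\mu(\Pi_0,\Pi^\star)\le L\epsilon$ for every $\Pi_0$, so $\mu(\Pi^\star,\hat\Pi)\le L\epsilon+2\Delta$. On the other hand, (5) gives

$$\mu(\Pi^\star,\hat\Pi)\ge P\big(\hat\Pi(f(x))\ne\Pi^\star(f(x))\big)-L\epsilon.$$

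Therefore $\mathrm{err}(\hat\Pi\circ f)\le(2L+1)\epsilon+2\Delta$. Do this for every $f\in\mathcal F$, and apply Lemma 4 if $|\mathcal F|>1$. This proves (a). $\square$

## C ReLU networks and automata

### C.1 Proof of Proposition 1

Put $a=\min\{Hk/2,\,n+u+1\}$ and $K=1024a+n+m+u$. Let $\mathcal Y$ consist of $z_0=0$ and $K$ distinct points $z_1,\dots,z_K$ on the curve

$$t\mapsto\big(\cos t,\sin t,\dots,\cos(kt/2),\sin(kt/2)\big).$$

Choose at most $k/2$ of these points, with parameters $t_j$. The trigonometric polynomial $\prod_j(1-\cos(t-t_j))$ is the restriction to the curve of an affine function $\lambda$. This function vanishes at the chosen points and is positive at the other curve points. At the origin it equals the mean of the polynomial, which is positive.

For small $\eta>0$, the unit $[\eta-\lambda(y)]_+$ is therefore positive on $\mathcal Y$ exactly at the chosen points. A sum of at most $H$ such units can remove any $a$ curve points.

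All curve points have the same norm. So for small $\eta'>0$, the nearest output to $(1/2+\eta')z_i$ is $z_i$, and the second nearest is $z_0$. Use these points and the origin as inputs, and apply Lemma 2 with $\beta=1$. $\square$

### C.2 Proof of Corollary 1

Since $\sum_l\|\mathbf a_l\|\|\mathbf b_l\|\le B$, we can write $f^\star(x)=B\,\mathbb E\big[\mathbf a[\langle\mathbf b,x\rangle]_+\big]$ for random vectors $\mathbf a,\mathbf b$ in the unit balls. Let $f_s$ replace this expectation by an average of $s$ independent copies $(\mathbf a'_l,\mathbf b'_l)$. By symmetrization, with independent random signs $\sigma_l$,

$$\mathbb E\sup_x\|f_s(x)-f^\star(x)\|\le\frac{2B}s\,\mathbb E\sup_{\|x\|,\|v\|\le1}\sum_{l=1}^s\sigma_l\langle v,\mathbf a'_l\rangle[\langle\mathbf b'_l,x\rangle]_+.$$

The contraction inequality of Maurer (2016) states that if $\Phi$ is $\lambda$-Lipschitz in the Euclidean norm, then for vector-valued maps $\varphi_l$,

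$$\mathbb E\sup_t\sum_l\sigma_l\Phi(\varphi_l(t))\le\sqrt2\,\lambda\,\mathbb E\sup_t\sum_{l,j}\sigma_{lj}\varphi_{lj}(t).$$

The map $(r,r')\mapsto r[r']_+$ is $\sqrt2$-Lipschitz on $[-1,1]^2$. So the expected supremum on the right of the first display is at most $4\sqrt s$. For $s=\lceil256B^2/\gamma^2\rceil$, some $f_s$ is thus uniformly within $\gamma/2$ of $f^\star$.

Round every $\mathbf a'_l$ and $\mathbf b'_l$ to a fixed $\gamma/(4B)$-net of its unit ball. This changes $f_s$ by at most $\gamma/2$. The class $\mathcal F$ of all rounded networks has size at most $(1+8B/\gamma)^{s(p+k)}$. By the margin assumption, it contains an $f$ with $\mathrm{err}(\Pi_{V^\star}\circ f)=0$. Apply Theorem 1. $\square$

### C.3 Proof of Corollary 2

*Upper bound.* We have $|\mathcal V|\le q^{2q}2^q$, and $N^2\le M$ gives $\ln(1+M/N)\ge\frac12\ln M$. Apply Lemma 1(c) and Theorem 2.

*Lower bound.* Let $S=2^g$ be the largest power of two with $3S\le q$. For each table $\sigma:\{0,1\}^g\to\{0,1\}^g$, build an automaton that repeats two steps. It reads a $g$-bit address $\alpha$, and then compares the next $g$ bits with $\sigma(\alpha)$. A mismatch leads to an accepting sink, and a full match returns to the start. Only the sink accepts.

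This takes $S-1$ states for proper prefixes of addresses, $2S-2$ states for nonempty strings still to be matched, and one sink. The total is less than $q$.

Let $\ell$ be the least integer with $S^\ell\ge2M+3000$. For large $q$ and $q\le M\le2^q$, we have $\ell\le C\ln M/\ln q$ and $\ell\le S$. Choose $a=\min\{\lfloor S/\ell\rfloor,N\}$ disjoint groups of $\ell$ addresses.

For each group $(\alpha_1,\dots,\alpha_\ell)$, put into the pool all $S^\ell$ strings $\alpha_1v_1\cdots\alpha_\ell v_\ell$ with $v_j\in\{0,1\}^g$. The pool has size $K=aS^\ell$. Let $z_0=\alpha\,0^g\,\alpha\,1^g$ for any address $\alpha$. Every one of these automata accepts $z_0$.

Each table rejects exactly one string per group, and every such choice occurs. Hence

$$|\mathcal A|=(K/a)^a\ge e^{-a}\binom Ka.$$

Also $K\ge2M\ge n+m+u$ and $K/e\ge1024a$. Lemma 2 with $\beta=1/e$ gives

$$R_0(n,m,u)\ge c\min\Big\{1,\frac{q\ln q}{N\ln M}\Big\}.$$

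Lemma 3(b) supplies the term in $d$. $\square$
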